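# Simultaneous Inference for High Dimensional Generalized Linear Models: Splitting and Smoothing up to a Sharp Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Genetic association studies examine thousands of regression coefficients at once. The splitting and smoothing estimator (SSGLM) of Fei and Li is used in this way, but its theory covers only finitely many coefficients and requires consistent selection or some form of stability. We prove a limit theorem for all $p$ coefficients that allows arbitrarily unstable selection. Suppose that a fraction $q$ of the sample is used for refitting, and that the selected models contain the true model and have at most $p^\gamma$ variables. If $\gamma<q$, the largest studentized error has the same Gumbel limit as under oracle selection, so simultaneous confidence intervals are asymptotically exact. If $\gamma>q$, their coverage can tend to zero. The theorem extends to selectors that miss weak signals, even when individual intervals fail. For finitely many coefficients, we obtain the oracle normal limit whenever the probability of falsely selecting each single variable vanishes.

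**Keywords:** Extreme Values; High Dimensional GLMs; Sample Splitting; Simultaneous Inference; SSGLM.

## 1. Introduction

In a lung cancer case-control study, Fei and Li (2019) fitted a logistic model with 13,663 covariates and reported the nine coefficients that survived a Bonferroni correction. Their estimator, SSGLM, selects variables on one part of the sample, refits on the other part, and averages over many splits. The validity of such an analysis depends on the largest of thousands of estimation errors, which a central limit theorem for each coefficient does not control.

The difficulty is that every observation serves for selection in some splits and for estimation in others. The main theorem of Fei and Li (2019, Theorem 3) avoids this dependence by assuming selection consistency. The journal version (Fei and Li, 2021) assumes instead sure screening and independence between the active and inactive covariates. Wang et al. (2020) and Vazquez and Nan (2023) allow correlated covariates, but assume that the influence function averaged over splits stabilizes. Fava (2026) treats cross-fitting under stability and locality conditions. All of these results concern a target of fixed dimension.

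For many coefficients, Meinshausen et al. (2009) aggregate p-values across splits. This controls the family-wise error rate under sure screening, but conservatively. Exact simultaneous limits are known for debiased LASSO estimators (Zhang and Cheng, 2017). In logistic regression, Ma et al. (2021) obtain a Gumbel limit under the global null, assuming a sparse precision matrix and $\log p=O(n^r)$ with $r<1/5$.

We show that SSGLM gives asymptotically exact simultaneous inference without selection consistency, stability, orthogonality or a sparse inverse information matrix, for $\log p$ up to $o(n^{1/3})$. Sure screening is also relaxed. What matters is the size of the selected model relative to $p^q$, and the exponent $q$ is sharp. To our knowledge, both the simultaneous limit and this threshold are new.

Section 2 defines the procedure, and Section 3 states the main theorem. Section 4 derives intervals and tests, Section 5 treats subvectors, and Section 6 gives the examples that establish sharpness. Proofs are in the Appendix.

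## 2. Method

### 2.1 Notation

Let $(Y_i,x_i)$, $i=1,\dots,n$, be i.i.d., with $x_i=(1,x_{i1},\dots,x_{ip})^T$ and conditional density
$$f(Y_i\mid x_i)=\exp\{Y_i\theta_i-A(\theta_i)+c(Y_i)\},\qquad \theta_i=x_i^T\beta^*.$$
The distribution may change with $n$. Put
$$\varepsilon_i=Y_i-A'(\theta_i),\qquad I=E\{A''(\theta_i)x_ix_i^T\},\qquad L=\log p,\qquad \bar\Phi=1-\Phi .$$
We write $\langle u,v\rangle=u^TIv$ and $\|v\|_I^2=\langle v,v\rangle$, and use $\|\cdot\|$ for the Euclidean and operator norms.

A *model* is a set $S\subset\{0,\dots,p\}$ containing $0$. The true model is $S_0=\{0\}\cup\{j:\beta_j^*\ne0\}$, and $S_{+j}=S\cup\{j\}$. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere, and $I_S$ is a principal submatrix. Define
$$u_{jS}=I_{S_{+j}}^{-1}e_j\ \text{(padded with zeros)},\qquad \sigma_{jS}=\|u_{jS}\|_I,\qquad \delta_{jS}=\langle u_{jS},\beta^*\rangle-\beta_j^* .$$
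Thus $\sigma_{jS}^{-2}$ is the partial information for $\beta_j$ given $S$, and
$$\langle u_{jS},v\rangle=v_j\quad\text{for every $v$ supported on }S_{+j}.\tag{1}$$
By (1), $\delta_{jS}=\langle u_{jS},\beta^*_{(S_{+j})^c}\rangle$. This is the first-order omitted variable bias, and it vanishes when $S\supset S_0$.

### 2.2 The SSGLM estimator and its standard error

Fix $q\in(0,1)$, and let $n_1=\lfloor qn\rfloor$ and $n_2=n-n_1$. A selector $\hat S$ is any rule, possibly randomized, that maps $n_2$ observations to a model. We write $\operatorname{ave}_b$ for $B^{-1}\sum_{b=1}^B$.

**Algorithm 1.** For $b=1,\dots,B$, independently:

1. Split the indices uniformly at random into $D_1^b$ and $D_2^b$, of sizes $n_1$ and $n_2$.
2. Apply the selector to $D_2^b$, obtaining $S^b$.
3. For each $j$, fit the model $S^b_{+j}$ on $D_1^b$ by maximum likelihood. Let $\tilde\beta_j^b$ be the coefficient of variable $j$. Let $(\tilde\sigma_j^b)^2$ be the corresponding diagonal entry of the inverse observed information per observation.
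4. If the MLE does not exist uniquely, or $\max(|\tilde\beta_j^b|,\tilde\sigma_j^b)>n^{1/4}$, set $(\tilde\beta_j^b,\tilde\sigma_j^b)=(0,1)$.

With $w_i=\operatorname{ave}_b1\{i\in D_1^b\}$ and $q_B=n_1^{-1}\sum_iw_i^2$, define
$$\hat\beta_j=\operatorname{ave}_b\tilde\beta_j^b,\qquad \hat s_j=\sqrt{q_B/n_1}\;\operatorname{ave}_b\tilde\sigma_j^b,\qquad T_j=\frac{\hat\beta_j-\beta_j^*}{\hat s_j}.$$
Apart from the safeguard in step 4, $\hat\beta_j$ is the estimator of Fei and Li. The standard error $\hat s_j$ replaces their infinitesimal jackknife. Since $q_B\to q$ as $n,B\to\infty$, it is on the scale of the full sample.

## 3. Theoretical results

### 3.1 One-time estimator

Fix constants $K\ge1$ and $\kappa\ge0$, and a sequence $d=d_n$.

**(A1) Regularity.** The eigenvalues of $I$ lie in $[1/K,K]$. Also $\|x_i\|_\infty\le K$, $\|\beta^*\|_\infty\le K$, and $E(x_i^Tv)^4\le K\|v\|^4$ for all $v$. Almost surely, $A''$ and $A'''$ exist and are bounded in absolute value by $K$ on $[\theta_i-1/K,\theta_i+1/K]$.

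**(A2) Dimensions.** $p\ge n^{1/K}$, $|S_0|\le d$, and $(d+L)^2L=o(n)$.

**(A3) Approximate screening.** With probability $1-O(1/n)$, $\hat S$ belongs to
$$\mathcal M=\Big\{S:\ |S|\le d,\quad n\|\beta^*_{S^c}\|^2\le d,\quad \max_j\sqrt n\,|\delta_{jS}|/\sigma_{jS}\le\kappa\sqrt{2L}\Big\}.$$

**Remark 1** Sure screening with $|\hat S|\le d$ gives (A3) with $\kappa=0$. More generally, $|\delta_{jS}|/\sigma_{jS}\le\sqrt K\|\beta^*_{S^c}\|$. So for $\kappa>0$ and $d\ge L$, the selector may miss any signal whose norm is a small multiple of $\sqrt{L/n}$. Nothing is assumed about which noise variables are selected. The condition on $A$ always holds in the normal and logistic models, and it holds in the Poisson model when $\theta_i$ is bounded above.

Let $\tilde\beta_j,\tilde\sigma_j$ be computed from one estimation sample $D_1$ and a fixed model $S$, and put $W=n_1^{-1/2}\sum_{i\in D_1}\varepsilon_ix_i$.

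**Theorem 2** *Assume (A1) and $|S_0|\le d$. Let $\ell\ge\log n$ satisfy $d(d+\ell^2)=o(n)$, and put $r=\sqrt{(d+\ell)/n}$. There is $C=C(K,q)$ such that the following holds for all large $n$. For every $j$ and every $S$ with $|S|\le d$ and $n\|\beta^*_{S^c}\|^2\le d$, with probability at least $1-e^{-\ell}$,*
$$\big|\sqrt{n_1}(\tilde\beta_j-\beta_j^*-\delta_{jS})-u_{jS}^TW\big|\le C\sqrt n\,r^2,\qquad |\tilde\sigma_j-\sigma_{jS}|\le C(r+dr^2).\tag{2}$$

### 3.2 SSGLM estimator

Let $T_j^o$ be the oracle version of $T_j$, computed from the same splits with every $S^b$ replaced by $S_0$. Our main result is the following.

**Theorem 3** *Assume (A1)–(A3) with $\kappa<1$, and suppose that*
$$d\le p^\gamma\quad\text{for a constant}\quad 0<\gamma<q(1-\kappa)^2.\tag{3}$$
*Let $n,B\to\infty$, and let $t=t_n$ satisfy $2p\bar\Phi(t)\to\lambda\in(0,\infty)$.*

*(a) With probability tending to one, $\{j:|T_j|>t\}=\{j:|T_j^o|>t\}$.*

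*(b) The size of this set converges in distribution to Poisson$(\lambda)$. In particular, for every $y\in\mathbb R$,*
$$P\Big(\max_{0\le j\le p}T_j^2-2\log p+\log\log p\le y\Big)\to\exp\big(-\pi^{-1/2}e^{-y/2}\big).$$

*(c) Fix $\epsilon>0$. With probability tending to one, $\max_j\sqrt n\,\hat s_j\le2\sqrt K$, and $|\sqrt n\,\hat s_j/\sigma_{jS_0}-1|\le\epsilon$ for all but $Cd/\epsilon$ indices.*

The number of splits may grow arbitrarily slowly. Under sure screening with equal splits, (3) is automatic when $p\ge n$ and $d=O(n^{c_1})$ with $c_1<1/2$.

The idea behind the exponent is as follows. A statistic near $\sqrt{2L}$ in the full sample is near $\sqrt{2qL}$ in most estimation samples. A selected model appreciably changes only about $d$ of the statistics, and it is chosen without seeing the estimation sample. The expected number of changed statistics that reach $\sqrt{2qL}$ is therefore about $dp^{-q}$. When this number is small, selection does not affect the extremes.

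## 4. Inference by SSGLM

For $\alpha\in(0,1)$, define $t_\alpha$ by $2(p+1)\bar\Phi(t_\alpha)=-\log(1-\alpha)$, and consider the intervals
$$[\hat\beta_j-t_\alpha\hat s_j,\ \hat\beta_j+t_\alpha\hat s_j],\qquad j=0,\dots,p.\tag{4}$$
Theorem 3(b) immediately gives the next result.

**Corollary 4** *Under the conditions of Theorem 3, the intervals (4) cover all the $\beta_j^*$ with probability tending to $1-\alpha$. The level-$\alpha$ Bonferroni procedure based on the p-values $2\bar\Phi(|\hat\beta_j|/\hat s_j)$ has family-wise error rate at most $1-e^{-\alpha}+o(1)$.*

Under exact sure screening, unselected coefficients could simply be declared zero. Assumption (A3) does not permit this, and (4) also covers the coefficients that were wrongly discarded. For weakly correlated designs, no lower bound on the nonzero coefficients is needed.

**Proposition 5** *Assume (A1), $p\ge n^{1/K}$, $|S_0|\le s\le p^{\gamma_0}$ with $\gamma_0<q$, and $s^2L^3=o(n)$. Let $\hat S$ be the model chosen by the LASSO with penalty $\lambda_n\sum_{j\ge1}|\beta_j|$ on the average negative log-likelihood, where $\lambda_n=\Lambda\sqrt{L/n}$ and $\Lambda$ is a sufficiently large constant. There is a constant $\epsilon_0=\epsilon_0(K,q,\gamma_0,\Lambda)>0$ such that the conditions of Theorem 3 hold whenever $\max_j\sum_{k\ne j}|I_{jk}|\le\epsilon_0$.*

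## 5. Extension to a subvector of fixed dimension

Let $S^{(1)}$ have fixed size $p_1\ge1$, and append it to every selected model before refitting. For $p_1=1$ this gives the estimator of Section 2. Write $\hat\beta^{(1)}$ and $\beta^{(1)}$ for the estimated and true subvectors. Put $F=S_0\cup S^{(1)}$, and let $\Sigma$ be the $S^{(1)}$ block of $I_F^{-1}$, which is the oracle covariance. With $\pi_k=P(k\in\hat S)$, define
$$\Gamma=\sum_{j\in S^{(1)}}\sum_{k\notin F}\pi_k(Iu_{jF})_k^2\ \le\ p_1K^2\max_{k\notin F}\pi_k .$$

**Theorem 6** *Assume (A1), $d^2=o(n)$, and $P(S_0\subset\hat S,\ |\hat S|\le d)=1-O(1/n)$. Let $n,B\to\infty$, with $p$ arbitrary. If $\Gamma\to0$, then*
$$\sqrt n\,\Sigma^{-1/2}(\hat\beta^{(1)}-\beta^{(1)})\xrightarrow{d}N(0,\mathrm{Id}_{p_1}).$$
*Moreover, $\sqrt n\,\hat s_j/\sigma_{jF}\to1$ in probability for all $j\in S^{(1)}$ if and only if $\Gamma\to0$.*

This gives the oracle limits of Theorems 3 and 4 of Fei and Li (2019), with the inverse partial information as the variance. Those theorems require the probability of any false selection to vanish. Here it suffices that $\max_{k\notin F}\pi_k\to0$, so every selected model may contain many noise variables.

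That preprint does not state our moment and smoothness conditions, or the restriction $d^2=o(n)$. The restriction is the usual barrier for estimators without bias correction (Lin et al., 2024), and the journal version imposes a similar one.

## 6. Examples

**Example 1** shows that the exponent $q$ cannot be increased. The covariates form small correlated blocks. In each block, the selector picks the control variable that makes some coefficient look most significant. The construction is given in the proof of the following theorem.

**Theorem 7** *Let $q<\gamma<1$ and $B\to\infty$, and let $n$, $p$ and $d=\lfloor p^\gamma\rfloor$ satisfy (A2). There are logistic models with $\beta^*=0$ satisfying (A1), and selectors that always satisfy $S_0\subset\hat S$ and $|\hat S|\le d$, for which the simultaneous coverage of (4) tends to zero for every $\alpha\in(0,1)$.*

**Example 2** shows that the bound $\kappa<1$ cannot be increased. Take the normal linear model, with $p\ge n$ and $L^3=o(n)$. The covariates are symmetric signs, independent except that variables 1 and 2 have correlation $1/2$. Let $\beta^*=2\kappa\sqrt{2L/n}\,e_2$ and $\hat S=\{0\}$.

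Then $\sigma_{jS}=1$ for all $j$, and the only nonzero bias is $\delta_{1S}=\kappa\sqrt{2L/n}$. Hence (A1)–(A3) hold with $d=O(L)$. Averaging (2), as in Step 1 of the proof of Theorem 3, gives $T_1/\sqrt{2L}\to\kappa$ in probability. For $\kappa>1$, simultaneous coverage tends to zero. For $0<\kappa<1$, it tends to $1-\alpha$ by Corollary 4, although the ordinary interval for $\beta_1^*$ has coverage tending to zero.

## 7. Conclusions

Splitting and smoothing supports asymptotically exact simultaneous inference even when selection is unstable. Under sure screening, the critical model size is $p^{q+o(1)}$, so the refitting fraction should exceed $\log d/\log p$. We have not settled the boundary case $\gamma=q$, or whether (3) is sharp for $0<\kappa<1$. Our results use the standard error $\hat s_j$ and make no claim about the infinitesimal jackknife.

## 8. Appendix

The proofs use Lemmas 8–10, which are stated and proved at the end. The letters $C$ and $c$ denote positive constants that do not depend on $n$. Put
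$$h=\sqrt{2L},\qquad a_j=e_j/\sqrt{I_{jj}},\qquad v_{jS}=u_{jS}/\sigma_{jS},\qquad \omega_{jS}=\sigma_{jS}\sqrt{I_{jj}},$$
$$W_b=n_1^{-1/2}\sum_{i\in D_1^b}\varepsilon_ix_i,\qquad \bar W=\operatorname{ave}_bW_b,\qquad Z(v)=v^T\bar W/\sqrt{q_B}.$$

Let $\rho_{bb'}=|D_1^b\cap D_1^{b'}|/n_1$, so that $\operatorname{Cov}(W_b,W_{b'})=\rho_{bb'}I$ and $q_B=\operatorname{ave}_{b,b'}\rho_{bb'}$. The hypergeometric variance formula gives $E\operatorname{ave}_{b,b'}|\rho_{bb'}-q|\le B^{-1}+Cn^{-1/2}$. By conditioning, we may therefore treat the splits as deterministic, with
$$\operatorname{ave}_{b,b'}|\rho_{bb'}-q|\to0.\tag{5}$$
Let $c_b=\operatorname{ave}_{b'}\rho_{bb'}=n_1^{-1}\sum_{i\in D_1^b}w_i$. By Cauchy–Schwarz,
$$(c_b-n_1/n)^2\le n_1^{-1}\sum_i(w_i-n_1/n)^2=q_B-n_1/n .$$
Hence
$$q_B\to q,\qquad \max_b|c_b-q|\to0.\tag{6}$$

### Proof of Theorem 2

Discard the covariates outside $S_{+j}\cup S_0$. At most $2d$ remain, so $\|x_i\|^2\le2K^2d$. Write $u=u_{jS}$, let $\mathbb P$ denote the average over $D_1$, and put $\hat I(\beta)=\mathbb PA''(x^T\beta)xx^T$ and $\hat I=\hat I(\beta^*)$. The growth condition gives $dr^2\to0$, $d^{3/2}\ell=o(n)$ and $d\ell/n=o(r)$.

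Each of the following four bounds fails with probability at most $e^{-\ell}/4$:
$$\|\mathbb P\varepsilon x\|\le Cr,\quad \|\hat I-I\|\le C\sqrt d\,r,\quad \|\mathbb P(1+|u^Tx|)xx^T\|\le C,\quad \|(\hat I-I)u\|\le Cr.\tag{7}$$

- For the first, Lemma 8 gives $E\exp(rn_1v^T\mathbb P\varepsilon x)\le e^{Cn_1r^2}$ for each unit vector $v$. Apply Markov's inequality on a $1/2$-net of size at most $5^{2d}$.
- For the second, the summands and their matrix second moments have norm $O(d)$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives the bound $C(\sqrt{d\ell/n}+d\ell/n)$.
- For the third, the summands are positive semidefinite, have norm $O(d^{3/2})$, and have a mean of norm $O(1)$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives the bound $C(1+d^{3/2}\ell/n)$.
- For the fourth, we use Bousquet (2002). For i.i.d. centered vectors $U$ with $\|U\|\le M$ and $\|\operatorname{Cov}U\|\le V$, it gives $\|\mathbb PU\|\le2E\|\mathbb PU\|+C(\sqrt{V\ell/n_1}+M\ell/n_1)$ with the stated probability. Take $U=A''(\theta)(u^Tx)x-Iu$, for which $M=O(d)$, $V=O(1)$ and $E\|\mathbb PU\|=O(\sqrt{d/n})$.

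Assume (7), and fix a constant $C_1\ge1$. On the ball $\|\beta-\beta^*\|\le C_1r$ we have $\max_i|x_i^T(\beta-\beta^*)|=O(\sqrt d\,r)$. By (A1) and (7),
$$\|\hat I(\beta)-I\|=O(\sqrt d\,r)\to0\quad\text{on this ball}.\tag{8}$$
The point $\beta^\circ=\beta^*_{S_{+j}}$ is within $r$ of $\beta^*$. So the gradient of the average negative log-likelihood at $\beta^\circ$ has norm at most $C_2r$, with $C_2$ independent of $C_1$.

Take $C_1=2+4KC_2$. By (8), the loss is $1/(2K)$-strongly convex on the ball. It therefore exceeds its value at $\beta^\circ$ on the sphere of radius $(1+4KC_2)r$ about $\beta^\circ$. By convexity, the MLE $\tilde\beta$ in the model $S_{+j}$ exists uniquely, and $\Delta=\tilde\beta-\beta^*$ satisfies $\|\Delta\|\le Cr$.

Multiply the score equation by $u$ and expand. By (7),
$$u^T\mathbb P\varepsilon x=u^T\hat I\Delta+O\big(\mathbb P|u^Tx|(x^T\Delta)^2\big)=\langle u,\Delta\rangle+O(r^2).$$
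By (1), $\langle u,\Delta\rangle=\tilde\beta_j-\beta_j^*-\delta_{jS}$. This proves the first part of (2).

Expanding the inverse matrix and using (8),
$$\tilde\sigma_j^2=\sigma_{jS}^2-u^T\{\hat I(\tilde\beta)-I\}u+O(dr^2).$$
The middle term is at most $|u^T(\hat I-I)u|+K\,\mathbb P(u^Tx)^2|x^T\Delta|$ in absolute value. This is $O(r)$ by (7) and Cauchy–Schwarz. Since $\sigma_{jS}^2\in[1/K,K]$, the second part of (2) follows. Both estimates are bounded, so the safeguard is inactive. ∎

### Proof of Theorem 3

We treat upper tails, since lower tails follow by changing signs. Put
$$G_{jb}=a_j^TW_b,\qquad \bar G_j=\operatorname{ave}_bG_{jb},\qquad Z_j=Z(a_j),\qquad \xi_{jb}=G_{jb}-\bar G_j,$$
$$H_{jb}=v_{jS^b}^TW_b+\sqrt{n_1}\,\delta_{jS^b}/\sigma_{jS^b},\qquad \omega_{jb}=\omega_{jS^b},\qquad \tau=\sqrt{q_B}\,t .$$
Then $t\sim h$ and $\tau\sim\sqrt q\,h$. Moreover, $T_j>t$ if and only if
$$R_j:=\sqrt{I_{jj}}\,\operatorname{ave}_b\big\{\sqrt{n_1}(\tilde\beta_j^b-\beta_j^*)-\tau\tilde\sigma_j^b\big\}>0.$$
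All remainders below are uniform in $j$.

**Step 1: linearization.** This step does not use (3) or $\kappa<1$. Say that $S$ *disturbs* $j$ if $j\in S$, or $\omega_{jS}-1>L^{-4}$, or $n\delta_{jS}^2>L^{-4}$. By Lemma 9, each $S\in\mathcal M$ disturbs at most $CdL^4$ indices.

Call split $b$ *good* if all of the following hold:

- $S^b\in\mathcal M$, and (2) holds for every $j$ with $\ell=(K+2)L$;
- $|G_{jb}|+|H_{jb}|\le Ch$ for every $j$;
- $|H_{jb}-G_{jb}|\le CL^{-3/2}$ for every $j$ not disturbed by $S^b$.

Condition on $S^b$, which is independent of the observations in $D_1^b$. By Theorem 2, (13) and a union bound over $j$, a split is bad with probability $O(1/n)$. For the last requirement, apply (13) in the direction $v_{jS^b}-a_j$, whose $I$-norm is at most $\sqrt2L^{-2}$ by Lemma 9.

By (A2), the two errors in (2) are $o(L^{-1/2})$ and $o(L^{-1})$. On a bad split, the safeguard bounds the summand in $R_j$ by $Cn^{3/4}$. Bad splits therefore contribute $O_p(n^{-1/4})=o_p(L^{-1/2})$, and
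$$R_j=\operatorname{ave}_b1\{b\text{ good}\}\,\omega_{jb}(H_{jb}-\tau)+o_p(L^{-1/2}).\tag{9}$$

Let $\chi_{jb}$ indicate that $b$ is good and $S^b$ disturbs $j$. By (15) and Cauchy–Schwarz, $E\,1\{b\text{ bad}\}\max_j|G_{jb}-\tau|=O(\sqrt{L/n})$. Hence
$$R_j=\operatorname{ave}_b\big\{(1-\chi_{jb})(G_{jb}-\tau)+\chi_{jb}\omega_{jb}(H_{jb}-\tau)\big\}+o_p(L^{-1/2}).\tag{10}$$

**Step 2: disturbed statistics are rarely large.** By (3), we can choose $\zeta>0$ with $a:=\sqrt q(1-\kappa)-3\zeta>\sqrt\gamma$. Define
$$Q_j=\operatorname{ave}_b\chi_{jb}\,1\{\max(G_{jb},H_{jb})>\tau-2\zeta h\}.$$
Given $S^b\in\mathcal M$, the disturbed set is fixed. Both statistics then have variance one and mean at most $\kappa\sqrt q\,h$. Dropping the other requirements for a good split and using (13),
$$E\sum_jQ_j\le CdL^4p^{-a^2}.$$
Therefore $\max_jQ_j=O_p(p^{-c})$.

**Step 3: fluctuations across splits are small.** We claim that
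$$\max_j\operatorname{ave}_b|\xi_{jb}|=o_p(h).\tag{11}$$
Fix an integer $k$ and splits $b_1,\dots,b_k$. For any signs $s_l$, the linear score $k^{-1}\sum_ls_l\xi_{jb_l}$ has variance at most
$$V=k^{-2}\sum_{l,l'}|\rho_{b_lb_{l'}}-c_{b_l}-c_{b_{l'}}+q_B|.$$
Apply (12) with $z=\sqrt{kL}$, and sum over $j$ and the signs. Jensen's inequality gives
$$E\max_jk^{-1}\sum_l|\xi_{jb_l}|\le z^{-1}\log\{2^{k+1}(p+1)\}+zV/2 .$$
By (5) and (6), the average of $V$ over all $B^k$ tuples is at most $1/k+o(1)$. A maximum of averages is at most the average of the maxima, so
$$\limsup_nL^{-1/2}E\max_j\operatorname{ave}_b|\xi_{jb}|\le2/\sqrt k .$$
Letting $k\to\infty$ proves (11).

**Step 4: indices with a large score.** Let $\eta=\zeta^2/4$ and $\mathcal C=\{j:Z_j>(1-\eta)h\}$. By (6), uniformly in $j$ and $b$,
$$\operatorname{Var}\xi_{jb}\to1-q,\qquad \operatorname{Cov}(\xi_{jb},Z_j)=(c_b-q_B)/\sqrt{q_B}\to0 .$$
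Thus (14) gives
$$E\sum_{j\in\mathcal C}\operatorname{ave}_b1\{|\xi_{jb}|>\zeta h\}\le p^{1-(1-\eta)^2-\zeta^2+o(1)}\le p^{-\zeta^2/2+o(1)}.$$
For large $n$, if $j\in\mathcal C$ and $|\xi_{jb}|\le\zeta h$, then $G_{jb}>\tau-2\zeta h$. Together with Step 2, this yields $\max_{j\in\mathcal C}\operatorname{ave}_b\chi_{jb}=O_p(p^{-c})$. All statistics are $O(h)$ on good splits, so (10) becomes
$$R_j=\sqrt{q_B}(Z_j-t)+o_p(L^{-1/2}),\qquad j\in\mathcal C .$$

**Step 5: the remaining indices.** Since $\omega_{jb}\ge1$, a term of (10) with $\chi_{jb}=1$ is at most $-2\zeta h$ unless it is counted in $Q_j$. For $j\notin\mathcal C$, Step 2 and (11) give
$$\begin{aligned}R_j&\le\operatorname{ave}_b\max(G_{jb}-\tau,-2\zeta h)+o_p(1)\\&\le\max(\bar G_j-\tau,-2\zeta h)+\operatorname{ave}_b|\xi_{jb}|+o_p(1)\\&\le-\sqrt q\,\eta h+o_p(h).\end{aligned}$$
So with probability tending to one, no index outside $\mathcal C$ has $T_j>t$ or $Z_j>t$.

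**Step 6: conclusion.** By (A1), $|\langle a_j,a_k\rangle|\le1-K^{-2}$ for $j\ne k$, and $\sum_k\langle a_j,a_k\rangle^2\le K^4$. Lemma 10 therefore applies to the $a_j$. Its last assertion and Steps 4 and 5 show that
$$P\big(\{j:|T_j|>t\}=\{j:|Z_j|>t\}\big)\to1 .$$
The oracle selector also satisfies (A3), and $Z_j$ does not depend on the selector. This proves (a). Lemma 10 gives the Poisson limit, and taking $t^2=2L-\log L+y$ completes (b).

For (c), Step 1 gives $\sqrt n\,\hat s_j=\operatorname{ave}_b1\{b\text{ good}\}\sigma_{jS^b}+o_p(1)$. On good splits, $\sum_j|\sigma_{jS^b}-\sigma_{jS_0}|\le Cd$ by Lemma 9. Since every $\sigma_{jS}^2$ lies in $[1/K,K]$, both claims follow. ∎

### Proof of Proposition 5

We use the primal-dual witness argument of Wainwright (2009). Empirical averages now refer to $D_2$. With probability $1-O(1/n)$,
$$\|\mathbb P\varepsilon x\|_\infty\le\lambda_n/4,\qquad \max_{j,k}|\hat I_{jk}-I_{jk}|\le C\lambda_n,$$
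by (13) and Hoeffding's inequality. With the same probability, (7) holds for the covariates in $S_0$, with $d\asymp sL$ and $\ell\asymp L$.

Let $\beta^*+\Delta$ minimize the penalized loss among vectors supported on $S_0$. The penalty is $\sqrt s\lambda_n$-Lipschitz there, so the convexity argument of Theorem 2 gives $\|\Delta\|\le C\sqrt s\lambda_n$. The full gradient of the loss at this point is $-\mathbb P\varepsilon x+I\Delta$, up to an error of sup norm $O(s\lambda_n^2)=o(\lambda_n)$. The optimality conditions then give $\|(I\Delta)_{S_0}\|_\infty\le3\lambda_n/2$.

Take $\epsilon_0\le1/(6K)$. By diagonal dominance, the inverse of every principal submatrix of $I$ has absolute row sums at most $2K$. Hence $\|\Delta\|_\infty\le3K\lambda_n$. Outside $S_0$, the gradient is bounded by $\{1/4+3K\epsilon_0+o(1)\}\lambda_n<\lambda_n$. The restricted minimizer is therefore the unique LASSO solution.

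It follows that $\hat S\subset S_0$ and $\|\beta^*_{\hat S^c}\|_\infty\le3K\lambda_n$. Consequently,
$$n\|\beta^*_{\hat S^c}\|^2\le CsL,\qquad \max_j|\delta_{j\hat S}|\le6K^2\epsilon_0\lambda_n .$$
Thus (A2) and (A3) hold with $d=CsL$ and $\kappa\le C\epsilon_0$. Take $\gamma=(\gamma_0+q)/2$, and choose $\epsilon_0$ small enough for (3). ∎

### Proof of Theorem 6

Fix $j\in S^{(1)}$ and put $g=Iu_{jF}$. For $S\supset F$ we have $u_{jS}-u_{jF}=-I_S^{-1}g_{S\setminus F}$. Also $\langle u_{jS},u_{jF}\rangle=\sigma_{jF}^2$ by (1). Therefore
$$\sigma_{jS}^2-\sigma_{jF}^2=\|u_{jS}-u_{jF}\|_I^2\asymp\|g_{S\setminus F}\|^2 .$$
Let $S^b$ denote the augmented model, and let $J_b$ indicate that $F\subset S^b$ and $|S^b|\le d+p_1$. The sum over $j\in S^{(1)}$ of $EJ_b\|g_{S^b\setminus F}\|^2$ is $\Gamma+O(1/n)$.

Apply Theorem 2 with $\ell=\log n$, and bound the bad splits as in Step 1. This gives
$$\sqrt{n_1}(\hat\beta_j-\beta_j^*)=u_{jF}^T\bar W+\operatorname{ave}_bJ_b(u_{jS^b}-u_{jF})^TW_b+o_p(1),$$
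$$\sqrt n\,\hat s_j=\sigma_{jF}+\operatorname{ave}_bJ_b(\sigma_{jS^b}-\sigma_{jF})+o_p(1).$$
The average in the second line is bounded and nonnegative, so it vanishes in probability exactly when its mean vanishes. This happens for all $j\in S^{(1)}$ exactly when $\Gamma\to0$.

By Jensen's inequality and the independence of $S^b$ and $W_b$, the average in the first line has second moment at most $C\Gamma$. Finally, let $W^*=n^{-1/2}\sum_{i=1}^n\varepsilon_ix_i$. The vector $\bar W-\sqrt{n_1/n}\,W^*$ has covariance $(q_B-n_1/n)I$. So if $\Gamma\to0$,
$$\sqrt n(\hat\beta_j-\beta_j^*)=u_{jF}^TW^*+o_p(1).$$
These leading terms have covariance $\Sigma$, and their summands have bounded third moments by (A1). Lyapunov's theorem completes the proof. ∎

### Proof of Theorem 7

**Design.** Fix $m\ge2$, and let $\Omega$ be the $m\times m$ matrix with unit diagonal and off-diagonal entries $1/m$. Take $\lfloor p/m\rfloor$ independent blocks of covariates, each equal to $\Omega^{1/2}$ times a vector of independent symmetric signs. Any remaining covariates are independent symmetric signs. The eigenvalues of $\Omega$ lie in $[1/2,2]$, and $\Omega^{1/2}$ has absolute row sums at most $\sqrt2$. With $\beta^*=0$, (A1) holds for a constant $K$ that does not depend on $m$.

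For a block $g$, let $\mathcal V_g=\{\pm v_{j,\{0,k\}}:j,k\in g\}$. These $2m^2$ vectors are distinct, being proportional to $\pm e_j$ if $k=j$ and to $\pm(e_j-e_k/m)$ otherwise. Since $I$ is block diagonal, $v_{jS}$ depends only on $S\cap g$ for $j\in g$.

**Selector.** Choose $a$ with $\sqrt{1-\gamma}<a<\sqrt{1-q}$, and put $W_b'=n_2^{-1/2}\sum_{i\in D_2^b}(Y_i-1/2)x_i$. In each block, find the vector $v=\pm v_{j,\{0,k\}}\in\mathcal V_g$ that maximizes $v^TW_b'$, and nominate $k$ if the maximum exceeds $ah$. If there are fewer than $d$ nominations, return them together with $0$. Otherwise return $\{0\}$.

By (13), the expected number of nominations is $O(p^{1-a^2})$. Since $1-a^2<\gamma$, the second case has probability $O(p^{-c})$.

**The selector finds every extreme direction.** Let $t=t_\alpha$. For $v,v'\in\mathcal V_g$, (6) gives
$$\operatorname{Cov}\{v'^TW_b',Z(v)\}=\langle v,v'\rangle\frac{n_1(1-c_b)}{\sqrt{n_1n_2q_B}}=\sqrt{1-q}\,\langle v,v'\rangle+o(1).$$
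Hence $X_{bvv'}=v'^TW_b'-\sqrt{1-q}\,\langle v,v'\rangle Z(v)$ has variance at most $1+o(1)$ and covariance $o(1)$ with $Z(v)$. By (14), for each fixed $\zeta>0$,
$$E\sum_g\sum_{v,v'\in\mathcal V_g}\operatorname{ave}_b1\{Z(v)>t,\ |X_{bvv'}|>\zeta h\}\le p^{-\zeta^2+o(1)}.$$

Choose $\zeta<\sqrt{1-q}-a$ such that $2\zeta<\sqrt{1-q}\,(1-\langle v,v'\rangle)$ for all distinct $v,v'\in\mathcal V_g$. Suppose that $Z(v)>t$ and $|X_{bvv'}|\le\zeta h$ for all $v'$. Then, for large $n$, $v$ is the maximizer in its block and passes the threshold. So, uniformly over all $v=\pm v_{j,\{0,k\}}$ with $Z(v)>t$, we have $S^b\cap g=\{k\}$ in all but a fraction $O_p(p^{-c})$ of the splits.

**Coverage.** Take such a $v$, with the plus sign for definiteness. Use (9), and bound the exceptional and bad splits by Cauchy–Schwarz and (15). Uniformly in $v$,
$$R_j=\omega_{j,\{0,k\}}\sqrt{q_B}\,\{Z(v)-t\}+o_p(L^{-1/2}).$$
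Apply Lemma 10 to the $N=m^2\lfloor p/m\rfloor$ vectors $v_{j,\{0,k\}}$, for which $2N\bar\Phi(t)\to-m\log(1-\alpha)$. Outside an event of vanishing probability, an exceedance by any of them makes one of the intervals (4) fail. The coverage is thus at most $(1-\alpha)^m+o(1)$.

Finally, let $m=m_n\to\infty$ so slowly that, for large $n$, the coverage at $\alpha=m_n^{-1/2}$ is at most $2e^{-\sqrt{m_n}}$. Coverage is nonincreasing in $\alpha$, so it tends to zero for every fixed $\alpha$. ∎

### Lemmas

A *linear score* is a variable $X=n^{-1/2}\sum_i\varepsilon_ix_i^Tv_i$, where the $v_i$ are deterministic, have norm $O(1)$, and have $O(d)$ nonzero entries.

**Lemma 8** *Under (A1), if $\|v\|_1\le K^{-2}$, then $\log E\exp(\varepsilon x^Tv)\le\|v\|_I^2/2+C\|v\|^3$. If (A2) also holds, then for large $n$ every linear score satisfies*
$$Ee^{zX}\le2\exp(z^2\operatorname{Var}X/2)\quad\text{for }z=O(\sqrt L).\tag{12}$$
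*Let $a,a'\ge0$ be bounded. If $\operatorname{Var}X\le1$, then*
$$P(X>ah)\le2p^{-a^2}.\tag{13}$$
*If linear scores $X,X'$ have variances at most $1+o(1)$ and covariance $o(1)$, then*
$$P(X>ah,\ |X'|>a'h)\le p^{-a^2-a'^2+o(1)}.\tag{14}$$
*For any $O(p)$ linear scores with common bounds,*
$$E\max_kX_k^2=O(L).\tag{15}$$

**Proof** With $s=x^Tv$ we have $|s|\le1/K$, so
$$E(e^{s\varepsilon}\mid x)=\exp\{A(\theta+s)-A(\theta)-sA'(\theta)\}\le1+A''(\theta)s^2/2+C|s|^3 .$$
Taking expectations proves the first claim. Apply it to $zv_i/\sqrt n$, whose $\ell_1$ norm is $O(\sqrt{dL/n})=o(1)$. The cubic terms sum to $O(L^{3/2}/\sqrt n)=o(1)$, which gives (12).

Markov's inequality gives (13) on taking $z=ah$. It gives (14) on taking $z=h$ and the scores $aX\pm a'X'$. With $z=\pm\sqrt L$ it gives $P(\max_k|X_k|>y)\le e^{CL-y\sqrt L}$ for all $y>0$, and integration yields (15). ∎

**Lemma 9** *Under (A1), every model $S$ satisfies $1\le\omega_{jS}\le K$ and*
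$$\|v_{jS}-a_j\|_I^2\le2(\omega_{jS}-1),\qquad \sum_j(\omega_{jS}-1)\le C|S|,\qquad \sum_{j\notin S}\delta_{jS}^2\le C\|\beta^*_{S^c}\|^2 .$$

**Proof** The bound $\omega_{jS}\le K$ follows from (A1). By (1), the $I$-unit vectors $v_{jS}$ and $a_j$ have inner product $1/\omega_{jS}$. This gives $\omega_{jS}\ge1$ and the first displayed inequality.

For $j\notin S$, the Schur complement formula gives
$$1-\omega_{jS}^{-2}=I_{jS}I_S^{-1}I_{Sj}/I_{jj}\le K^2\sum_{k\in S}I_{jk}^2 .$$
Since $\sum_jI_{jk}^2\le K^2$, summing over $j$ proves the second inequality.

Let $\Pi$ be the $I$-orthogonal projection onto vectors supported on $S$, and put $f=\beta^*-\Pi\beta^*$. Then $\|f\|_I\le\|\beta^*_{S^c}\|_I$. For $j\notin S$ we have $u_{jS}=\sigma_{jS}^2(e_j-\Pi e_j)$, so $\delta_{jS}=\sigma_{jS}^2(If)_j-\beta_j^*$. Squaring and summing proves the third. ∎

The last lemma uses the graph counting argument of Cai et al. (2014).

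**Lemma 10** *Assume (A1), (A2) and (5). Let $v_1,\dots,v_N$, with $N\asymp p$, be deterministic $I$-unit vectors, each with $O(1)$ nonzero entries. Suppose that $|\langle v_j,v_k\rangle|\le1-c_0$ for $j\ne k$ and a constant $c_0>0$, and that $\max_j\sum_k\langle v_j,v_k\rangle^2=O(1)$. If $2N\bar\Phi(t)\to\lambda\in(0,\infty)$, then $\#\{j:|Z(v_j)|>t\}$ converges in distribution to Poisson$(\lambda)$. For any $\epsilon_n=o(L^{-1/2})$, with probability tending to one no $|Z(v_j)|$ lies within $\epsilon_n$ of $t$.*

**Proof** We show that, for each fixed $k$,
$$\sum_{|J|=k}P\Big(\min_{j\in J}|Z(v_j)|>t\Big)\to\lambda^k/k! .\tag{16}$$
Convergence of factorial moments then gives the Poisson limit. Changing $t$ by $o(L^{-1/2})$ does not change $\lambda$, so the case $k=1$ gives the last assertion.

*Reduction to the Gaussian case.* Theorem 1.1 of Zaitsev (1987) states the following. Let $U_i$ be independent centered vectors of fixed dimension such that, for all vectors $y,z$ and integers $l\ge3$,
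$$|E(U_i^Ty)^2(U_i^Tz)^{l-2}|\le\tfrac12\,l!\,(\nu\|z\|)^{l-2}E(U_i^Ty)^2 .$$
Let $P_1$ be the law of their sum, and $P_2$ the centered Gaussian law with the same covariance. For every Borel set $\mathcal A$ with $\epsilon$-neighborhood $\mathcal A^\epsilon$, both $P_1(\mathcal A)-P_2(\mathcal A^\epsilon)$ and $P_2(\mathcal A)-P_1(\mathcal A^\epsilon)$ are at most $Ce^{-c\epsilon/\nu}$.

Apply this to the boundedly many coordinates of $\bar W=n_1^{-1/2}\sum_iw_i\varepsilon_ix_i$ on which the $v_j$, $j\in J$, are supported. The condition holds with $\nu=O(n^{-1/2})$, because $Ee^{|\varepsilon|/K}\le C$, the covariates are bounded, and the eigenvalues of $I$ are at least $1/K$. Since $L^3=o(n)$, we can choose $L/\sqrt n\ll\epsilon\ll L^{-1/2}$. Each probability in (16) then lies between its Gaussian counterparts at the levels $t\pm C\epsilon$, up to an error $o(p^{-k})$. So it suffices to prove (16) for Gaussian variables.

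*The Gaussian case.* Join $j$ and $j'$ when $|\langle v_j,v_{j'}\rangle|>L^{-2}$. Every degree in this graph is $O(L^4)$, so the number of sets $J$ with no edge is asymptotic to $N^k/k!$. For such a set, the covariance matrix is $\mathrm{Id}+O(L^{-2})$. Its density lies, up to factors $1+o(1)$, between the densities of $N\{0,(1\pm CL^{-2})\mathrm{Id}\}$. Since $t^2L^{-2}\to0$, its probability is $\{1+o(1)\}\{2\bar\Phi(t)\}^k$. These sets contribute $\lambda^k/k!+o(1)$.

There are $O(p^lL^{4k})$ sets $J$ with $l<k$ connected components. For such a set, choose two variables $X_0,X_1$ from one component, and one variable from each of the others, say $X_2,\dots,X_l$. Put $\mu=2/(2-c_0)+l-1$, so that $\mu>l$. If all of them exceed $t$ in absolute value, then for some choice of signs
$$\frac{\pm X_0\pm X_1}{2-c_0}\pm X_2\pm\dots\pm X_l>\mu t .$$
The left side has variance at most $\mu+o(1)$, so this has probability at most $p^{-\mu+o(1)}$. These sets contribute $o(1)$ in total, which proves (16). ∎
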